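# SAMPLE THRESHOLDS FOR LEARNED RESIDUAL-LAW RETRIEVAL IN GAUSSIAN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized conformal prediction trains a representation by scoring the residuals it retrieves. We ask whether gradient training finds an uncertainty-sufficient representation, and from how much data. We study standard Gaussian queries in dimension $p$ whose residual law depends on a fixed number of hidden directions through an arbitrary fixed sub-Gaussian link.

For residuals of fixed dimension, $O(\log p)$ large-batch gradient steps on the energy score of a softmax retrieval rule, with a specified parametrization and schedule, recover all relevant directions from $\widetilde O(p^{\gamma^\star})$ samples. For every link this matches the generative-leap threshold, which is optimal in the low-degree framework.

For residuals of dimension $q=\lceil p^\kappa\rceil$ that are Gaussian outside a fixed number of hidden directions, we identify a two-sided version of $\gamma^\star$. We prove the corresponding low-degree lower bound and attain it in polynomial time when $q\le p^{\gamma^\star}$. With one query direction and a standard Gaussian residual marginal, retrieval training with a different kernel score attains it for every $\kappa>0$.

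## 1 INTRODUCTION

A prediction set can adapt to a query only if we know which features of the query affect the error. Factorized Conformal Prediction (FacCP; Anonymous, 2027) learns these features by retrieval. It weights reference residuals by a softmax in a learned space and trains that space with the energy score. Its experiments use thousands of query and residual coordinates, and the largest gains occur when data are scarce.

The existing analysis describes the target of training. An uncertainty-sufficient representation loses nothing in population energy score, and retrieval is faster once nuisance directions are gone. It does not show that training finds such a representation. This step can be the expensive one: a relevant direction may appear only in high-order moments, or only after other directions are known.

We show that the retrieval loss can find these directions with the fewest samples that low-degree lower bounds allow, up to logarithms. The loss compares pairs of observations, and at a suitable temperature its gradient contains every order of dependence, each at the right signal-to-noise ratio. Our results hold in the Gaussian index model of Sec. 3:

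1. For fixed residual dimension, staged gradient training on the energy score attains the generative-leap threshold for every link (Thm. 2). To our knowledge, this generality was previously reached only by purpose-built moment and spectral estimators.
2. For growing residual dimension, we determine the low-degree threshold whenever $q\le p^{\gamma^\star}$, in particular whenever $q\le p$ (Thms. 3 and 4). It can be an arbitrarily large power of $p$ even when either hidden subspace is easy to learn given the other.
3. When the link has a density with respect to its marginals, the learned representation is asymptotically sufficient for all set families at once, on average over queries (Cor. 5).

## 2 RELATED WORK

Training a metric through softmax neighbors goes back to Goldberger et al. (2004). Conn & Li (2019) prove intrinsic-dimension rates for a global minimizer of a cross-validated kernel loss. They do not analyze its optimization.

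For Gaussian single-index models, online SGD is governed by the information exponent (Ben Arous et al., 2021), and smoothing improves its sample complexity (Damian et al., 2023). The threshold for general efficient algorithms is described by the generative exponent (Damian et al., 2024). Chen et al. (2025) attain it for single-index models with a two-layer network, weight perturbations, and a suitable loss and activation.

The closest work is Damian, Lee & Bruna (2025). For multi-index models with low-dimensional labels, they define the generative leap, prove a low-degree lower bound, and match it with Hermite U-statistics. We borrow their idea of appending learned coordinates to the label. Our Thms. 3(b) and 4 adapt their approach to two hidden subspaces, and the fixed-$q$ lower bound is theirs. Related thresholds appear in Diakonikolas et al. (2025) and Latourelle-Vigeant & Misiakiewicz (2026). Tian (2026) uses a first-order Stein identity with multiple responses.

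We also use the Stein vectors of non-Gaussian component analysis (Blanchard et al., 2006) and a variant of the noisy power method (Hardt & Price, 2014). The new difficulty is that a softmax gradient mixes all Hermite degrees at polynomially different scales. Noise from strong directions, and errors from earlier stages, can exceed the signal being sought.

## 3 PROBLEM STATEMENT

Fix a law $\pi$, the *link*, for $(Z,Y)\in\mathbb R^d\times\mathbb R^{d'}$. Assume $Z\sim N(0,I_d)$ and $\mathbb E e^{t|Y|^2}<\infty$ for some $t>0$. We observe independent copies of
$$X=UZ+X_\perp\in\mathbb R^p,\qquad R=VY+R_\perp\in\mathbb R^q. \tag{1}$$
The unknown matrices $U,V$ have orthonormal columns. The vectors $X_\perp,R_\perp$ are standard Gaussian on the orthogonal complements of their spans, and are independent of each other and of $(Z,Y)$.

Thus $U^\top X$ is uncertainty-sufficient. We assume it is minimal: no proper subspace $S\subset\mathbb R^d$ satisfies $Y\perp\!\!\!\perp Z\mid Z_S$, where $Z_S$ is the projection on $S$.

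We let $p\to\infty$ in one of two regimes:

- **Fixed residual dimension** ($\kappa=0$): $q=d'$ and $R=Y$.
- **Growing residual dimension** ($\kappa>0$): $q=\lceil p^\kappa\rceil$.

A procedure *recovers* $U$ if it returns a subspace of bounded dimension whose projector $P$ satisfies $\|(I-P)U\|\to0$ in probability, uniformly in $U,V$.

**Definition 1 (Threshold exponent).** Take subspaces $S\subsetneq\mathbb R^d$ and $T\subseteq\mathbb R^{d'}$, with $T=\mathbb R^{d'}$ if $\kappa=0$. In orthonormal coordinates adapted to them, let $h_\alpha$ be the orthonormal Hermite products. The *outer bidegree* $(j,j')$ of $h_\alpha$ records its degrees in $S^\perp$ and $T^\perp$. Set
$$c(S,T)=\min\Big\{\tfrac{j+\kappa j'}2:\ \mathbb E h_\alpha(Z,Y)\ne0,\ (j,j')\neq(0,0)\Big\},\qquad \gamma^\star=1\vee\max_{S,T}c(S,T).$$

Informally, $p^{c(S,T)}$ samples are needed to see anything new once $S$ and $T$ are known. For $\kappa=0$, $2\gamma^\star$ is the larger of $2$ and the generative leap exponent.

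Define the *Stein vector* $v(\chi)=\mathbb E[Z\chi(Z,Y)-\nabla_z\chi(Z,Y)]$. Let $S[\gamma]$ be the span of $v(\chi)$ over polynomials of degree at most $j-1$ in $z$ and $j'$ in $y$, where $j+\kappa j'\le2\gamma$. Let $\gamma_0$ be the least $\gamma\ge1$ with $S[\gamma]=\mathbb R^d$. App. A shows that $\gamma^\star\le\gamma_0<\infty$.

## 4 METHOD AND GUARANTEES

### 4.1 Training the Retrieval Representation

**Retrieval loss.** Split a batch into $n$ queries $(X_i,R_i)$ and $n$ references $(X'_l,R'_l)$. For symmetric $M$ with $\|M\|<1$, define softmax weights
$$w_{il}\propto\exp\big\{-\tfrac12(X_i-MX'_l)^\top(I-M^2)^{-1}(X_i-MX'_l)\big\},\qquad\sum_l w_{il}=1. \tag{2}$$
This is Mahalanobis retrieval in which each reference is first shrunk by $M$. Given a residual kernel $k$, put
$$L(M)=\frac1n\sum_i\Big[-\sum_l w_{il}k(R_i,R'_l)+\frac12\sum_{l\ne l'}w_{il}w_{il'}k(R'_l,R'_{l'})\Big]. \tag{3}$$
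For $k(r,r')=-|r-r'|$, this is exactly the energy score of the retrieved law.

**One round.** Fix $\gamma\ge1$, a width $m$, and a constant $C$. Set
$$\rho=p^{-1/2},\quad b=p^{1/2-\gamma},\quad n=\lceil p^\gamma\log^Cp\rceil,\quad \epsilon=\frac1{pn},\quad \eta=\frac{\log p}{2b}.$$
We use $M=\rho I+WW^\top$, so a frozen raw-input component is always present. Start from $\epsilon$ times a uniformly random orthonormal $p\times m$ frame. Repeat
$$W\leftarrow\epsilon\cdot\operatorname{orth}\big(W-\eta\nabla_WL(\rho I+WW^\top)\big) \tag{4}$$
for $\lceil\log_2p\rceil$ steps, with a fresh batch at each step. Here $\operatorname{orth}$ orthonormalizes the columns. Return $W/\epsilon$.

**Staged training.** Let $F_0$ be empty. For $t=1,\dots,d$:

1. Run one round of width $td$, using the energy score of the augmented residual $(R,F_{t-1}^\top X)$. Call the output $W_t$.
2. Draw an independent uniformly random orthonormal frame $\widetilde W_t$ and set $F_t=\operatorname{orth}(W_t+\widetilde W_t)$.

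**Theorem 2 (Retrieval training attains the generative leap).** *Let $\kappa=0$. Let $\gamma\ge\gamma^\star$ with $2\gamma$ an integer; $\gamma=\gamma^\star$ is allowed. For every $C\ge C_0(\pi,\gamma)$, the span of $W_d$ recovers $U$. Training takes $O(\log p)$ gradient steps, $O(p^\gamma\log^{C+1}p)$ samples, and polynomial time.*

The procedure needs only upper bounds on $d$, $\gamma^\star$ and $C_0$. It uses no transformation of the residual tailored to the link.

**Why the threshold appears.** Dependence of order $j$ contributes about $\rho^{j-1}$ to the gradient in $M$. After first-order fluctuations are accounted for, each gradient entry has noise $O(1/n)$. On a fixed unit vector this noise has norm $O(\sqrt p/n)$. The signal dominates when $n\gg p^{j/2}$.

The random frame in step 2 controls errors between rounds. A nearly correct feature can create a faint linear signal along its error direction, at a scale that interferes with higher-order signals. Adding the frame makes this signal strong, so the next round can isolate it.

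### 4.2 High-Dimensional Residuals

Distance-based dependence measures lose sensitivity to nonlinear dependence in high dimension (Zhu et al., 2020). We therefore replace the energy kernel by the Mehler kernel
$$k(r,r')=\sum_\theta\sigma^{|\theta|}h_\theta(r)h_\theta(r')=(1-\sigma^2)^{-q/2}\exp\frac{2\sigma\langle r,r'\rangle-\sigma^2(|r|^2+|r'|^2)}{2(1-\sigma^2)},\qquad\sigma=q^{-1/2}. \tag{5}$$

**Theorem 3 (Growing residual dimension).** *Let $\kappa>0$.*

*(a) For $\gamma\ge\gamma_0$ and $C$ large enough, one round of width $d$ with kernel (5) recovers $U$ from $\widetilde O(p^\gamma)$ samples. If $d=1$ and $Y$ is standard Gaussian, then $\gamma_0=\gamma^\star$.*

*(b) For every link, a polynomial-time moment algorithm that learns query and residual directions together recovers $U$ from $\widetilde O(p^{\gamma^\star}+q)$ samples.*

### 4.3 A Matching Lower Bound

Fix $(S,T)$ as in Definition 1. Reveal the restrictions of $U$ to $S$ and of $V$ to $T$, and draw the remaining columns uniformly. Let $\mathbb P$ be the resulting law of $N$ observations. Under $\mathbb Q$, the revealed coordinates keep their law, and all other coordinates are independent standard Gaussians.

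**Theorem 4 (Lower bound).**

*(a) Suppose $N\le p^{c(S,T)-\varepsilon}$ for a fixed $\varepsilon>0$. Let $f$ be a polynomial of degree $D=p^{o(1)}$ in the unrevealed coordinates, with coefficients that are square-integrable functions of the revealed ones. Then, uniformly in $f$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*(b) Any procedure that recovers $U$ from $N/2$ samples gives, with polynomial overhead, a test of $\mathbb P$ against $\mathbb Q$ with vanishing errors.*

*(c) No procedure recovers $U$ from $o(p)$ samples.*

Thus recovery from $p^{\gamma^\star-\varepsilon}$ samples is either impossible or solves a testing problem on which all low-degree tests fail. This is the usual low-degree evidence for computational hardness (Kunisky et al., 2019).

### 4.4 Reuse Across Geometries

**Corollary 5.** *Suppose $\pi$ has a density with respect to the product of its marginals. Let $\widehat Z=PX$, where $P$ comes from Theorem 2 or 3 and $X$ is a new query. Then, in probability over training,*
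$$\mathbb E_X\sup_{G\ \mathrm{Borel}}\big|\Pr(R\in G\mid X)-\Pr(R\in G\mid\widehat Z)\big|\to0.$$

For every geometry and inflation level, coverage given the representation therefore agrees asymptotically, on average, with coverage given the full query.

## 5 EXAMPLES

**A variance that depends on one direction.** Let $d=d'=1$, $q=p$, and $Y\mid Z\sim N(0,s(Z))$. Assume $s$ is positive, bounded, strictly increasing, and has mean one. The cheapest nonzero Hermite moment has bidegree $(1,2)$, so $\gamma^\star=\gamma_0=3/2$. Retrieval training attains $\widetilde O(p^{3/2})$. If the residual direction were known, $\widetilde O(p)$ samples would suffice.

**Two easy problems that are hard together.** Let $f_j$ be a bounded function whose first nonzero Hermite coefficient has degree $j$. For $J\ge2$ and small $\lambda>0$, give $(Z,Y)$ the density
$$1+\lambda\{f_1(z)f_J(y)+f_J(z)f_1(y)\}$$
relative to $N(0,I_2)$, and take $q=p$. Either hidden direction can be learned from $\widetilde O(p)$ samples given the other. With both unknown, $\gamma^\star=(J+1)/2$, and Theorem 3(a) attains this exponent.

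## 6 CONCLUSION

In Gaussian index models with fixed residual dimension, gradient training of a retrieval loss finds a sufficient representation at the low-degree sample threshold. Hidden residual directions change this threshold by an amount that can be read from the joint Hermite moments.

**Limitations.** The results are asymptotic, with link-dependent constants. The parametrization (2), the small scale of $W$, and the staging differ from the FacCP implementation. Theorem 4 does not rule out all polynomial-time algorithms, and lattice methods beat low-degree predictions for some noiseless links. Our bounds need not match when $q\gg p^{\gamma^\star}$ and $\gamma_0>\gamma^\star$. Corollary 5 controls representation error on average, and geometry estimation remains a separate step.

## A PROOFS

**Conventions.** Put $\zeta=1/\log p$. In the proofs, $\widetilde O$ hides powers of $\log p$ that do not depend on $C$. We treat arbitrary sequences of admissible frames, which gives uniformity and lets us condition on earlier rounds.

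Write $\partial_e^*f=\langle e,x\rangle f-\partial_ef$. Along coordinate $a$,
$$\partial_a^*h_\alpha=\sqrt{\alpha_a+1}\,h_{\alpha+1_a}.$$
In fixed dimension, Mehler's formula gives $\sum_\alpha t^{|\alpha|}h_\alpha(y)^2\lesssim e^{t|y|^2}$ for small $t>0$. Hence every fixed $L^s$ norm of $h_\alpha$ under a sub-Gaussian law grows at most exponentially in $|\alpha|$. A series weighted by $\rho^{|\alpha|}$ or $\sigma^{|\alpha|}$ can therefore be truncated at a fixed degree with error below any prescribed power of $p$. We also use that sub-Gaussian laws are determined by their moments and that polynomials are dense in their $L^2$ spaces.

**Finiteness of the exponents.** Let $S$ be the span of all polynomial Stein vectors. Every Hermite moment involving a coordinate of $Z_{S^\perp}$ vanishes, so $Z_{S^\perp}$ is independent of $(Z_S,Y)$. Minimality gives $S=\mathbb R^d$, so $\gamma_0<\infty$.

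For any proper $S$, some generator of $S[\gamma_0]$ has a component outside $S$. This gives a nonzero Hermite moment with $j\ge1$ and cost at most $\gamma_0$. Thus $\gamma^\star\le\gamma_0$.

### A.1 Subspace Iteration

**Lemma 6.** *Let $\mathcal W_0\subset\mathbb R^p$ be a uniformly random subspace of fixed dimension $m$. For $t\le\lceil\log_2p\rceil$, let $\mathcal W_t$ be an $m$-dimensional subspace containing $A_t\mathcal W_{t-1}$, where*
$$A_t=\zeta I+(E+\xi_t)\Lambda(E+\xi_t)^\top+B_0+N_t .$$
*Here $E,\Lambda,B_0$ are deterministic, $E$ has at most $m$ orthonormal columns, and $\Lambda\succeq\lambda I$ for a constant $\lambda>0$. The matrix $B_0$ is symmetric, with $B_0E=0$ and $\|B_0\|\le\lambda/16$. Given the past, assume that $|\xi_t^\top e|$ and $e^\top N_te'$ have $L^2$ norm at most $\zeta^3\rho$ for all unit $e,e'$. Let $P$ project on the last subspace. Then:*

*(i) $\|(I-P)E\|\to0$ in probability.*

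*(ii) If $\|B_0\|\le\zeta^2$, then each deterministic unit $u$ satisfies $|Pu|\lesssim\log^2p\,(\rho+|E^\top u|+|B_0u|)$ with probability tending to one.*

*Proof.* Let $Q$ be an orthonormal basis of $\mathcal W_{t-1}$. By Chebyshev's inequality and a union bound, with probability $1-O(\zeta)$ every step satisfies
$$\|\xi\|,\ \|NQ\|\le\zeta^2,\qquad \|\xi^\top Q\|,\ \|E^\top NQ\|,\ |\xi^\top u|,\ |u^\top NQ|\le\zeta^2\rho .$$

(i) Suppose $\mathcal W_{t-1}$ contains the columns of $G=E+G_\perp$, where $E^\top G_\perp=0$ and $\tau=\|G_\perp\|\le\sqrt p\log p$. This holds initially with probability tending to one, because a uniform subspace gives $\tau=O_P(\sqrt p)$.

Put $H=(I+\xi^\top G)^{-1}\Lambda^{-1}$, so that $\|H\|\le2/\lambda$. Then
$$A_tGH=E+\xi+(\zeta I+B_0+N)GH.$$
Its $E$-block is $I+O(\zeta)$. Its orthogonal part has norm at most
$$\zeta^2+\tfrac2\lambda\{(\zeta+\lambda/16)\tau+\zeta^2(1+\tau)\}.$$
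Normalizing the $E$-block gives a new value $\tau'\le\tau/2+\zeta$. Iterating proves (i).

(ii) Let $\Gamma=(E+\xi)\Lambda(E+\xi)^\top\succeq0$. For unit $x\in\mathcal W_{t-1}$,
$$|A_tx|\ge|(\zeta I+\Gamma)x|-2\zeta^2\ge(1-2\zeta)\max(\zeta,|\Gamma x|).$$
In particular $\mathcal W_t=A_t\mathcal W_{t-1}$. Also $|u^\top\Gamma x|\le2(|E^\top u|+\rho)|\Gamma x|$. The length $o_t$ of the projection of $u$ on $\mathcal W_t$ therefore obeys
$$(1-2\zeta)o_t\le o_{t-1}+2|E^\top u|+2\rho+(|B_0u|+\rho)/\zeta.$$
Since $o_0=O_P(\rho)$ and $(1-2\zeta)^{-t}$ stays bounded, (ii) follows. ∎

### A.2 The Retrieval Gradient

Consider any sequence of laws with $X\sim N(0,I_p)$ in which $R$ depends on $X$ only through orthonormal directions $u_1,\dots,u_{m_0}$, where $m_0\le m$. Hermite products below refer to these directions. Assume that each moment of $k(R,R')$ is bounded for large $p$, with $R,R'$ independent. Assume also that $\langle\nu,\nu'\rangle=\iint k\,d\nu\,d\nu'$ is positive semidefinite on signed measures of mass zero. Write $\|\nu\|_k^2=\langle\nu,\nu\rangle$.

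Let $\bar P$ be the law of $R$. Define
$$\phi(r)=\delta_r-\bar P,\qquad\nu(x)=\mathbb E[\phi(R)\mid X=x],\qquad\nu_\alpha=\mathbb E[h_\alpha(X)\nu(X)].$$
Let $\mathcal Th_\alpha=\rho^{|\alpha|}h_\alpha$ be the Gaussian noise operator, and set $\mu=\mathcal T\nu$. Define $B\succeq0$, supported on the span of the $u_a$, by
$$e^\top Be=\sum_\beta\rho^{|\beta|}(1-\rho^{|\beta|+1})\,\big\|\mathbb E[\partial_e^*h_\beta(X)\,\nu(X)]\big\|_k^2. \tag{6}$$
For vectors $e,e'$, put $\mathcal D=\partial_{e'}^*\mathcal T\partial_e$ and
$$\psi_1(x,r)=\langle\mathcal D\nu(x),\mu(x)-\phi(r)\rangle,$$
$$\psi_2(x,r)=\mathcal D\big[\langle\mu-\nu,\phi(r)-\mu\rangle\big](x)+\mathcal T\big[\langle\mathcal D\nu,\phi(r)-2\mu+\nu\rangle\big](x).$$
Let $e^\top\Psi e'$ be the centered average of $\psi_1$ over the queries plus the centered average of $\psi_2$ over the references.

**Lemma 7 (Gradient expansion).** *If $\|W\|\le\epsilon$, the gradient over symmetric matrices satisfies*
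$$-\nabla L(\rho I+WW^\top)=B-\tfrac12(\Psi+\Psi^\top)+N',$$
*with $\|e^\top N'e'\|_{L^2}=O(1/n)$ uniformly over unit $e,e'$.*

*Proof.* For $\|M\|\le1/2$, the first two derivatives of the logits in (2) are $O(\max|X|^2)$, with the maximum taken over the batch. The second derivative of $L$ is therefore $O(\max|k|\cdot\max|X|^4)$, which has $L^2$ norm $O(p^2n)$. Since $\epsilon^2p^2n=1/n$, we may take $W=0$.

Let $K_M(x,\cdot)$ be the density of $N(Mx,I-M^2)$ relative to $N(0,I)$. It is symmetric in its arguments, and $w_{il}\propto K_M(X_i,X'_l)$. For fixed real $s$ and large $p$,
$$\mathbb EK_{\rho I}(X,X')^s=\big[(1-\rho^2)^{s-1}(1-(s-1)^2\rho^2)\big]^{-p/2}=O(1). \tag{7}$$
A dot will denote the derivative at $\rho I$ along $(ee'^\top+e'e^\top)/2$. The ratio $\dot K/K$ is a quadratic with bounded coefficients in four Gaussian linear forms, so it has bounded moments.

Fix a query $(x,r)$ and write $K_l=K_M(x,X'_l)$. Its loss is $-a_1/a_0+a_2/(2a_0^2)$, where
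$$a_0=\tfrac1n\sum_lK_l,\qquad a_1=\tfrac1n\sum_lK_lk(r,R'_l),\qquad a_2=\tfrac1{n^2}\sum_{l\ne l'}K_lK_{l'}k(R'_l,R'_{l'}).$$
The derivative of this loss is a polynomial in $1/a_0$ and the six quantities $a_j,\dot a_j$. Each of the six differs from its conditional population value by $O(n^{-1/2})$ in every $L^s$, by the moment inequalities for averages and U-statistics. Jensen's inequality and (7) bound all negative moments of $a_0$, whose population value is $1$.

A first-order Taylor expansion at the population values therefore has remainder $O(1/n)$ in $L^2$. Replacing $a_2,\dot a_2$ by their Hájek projections costs another $O(1/n)$.

The population retrieved law is $\bar P+\mu_M(x)$, where $\mu_M=\mathcal T_M\nu$ and $\mathcal T_M$ has kernel $K_M$. The constant term of the expansion is the derivative of
$$\tfrac12\langle\mu_M,\mu_M\rangle-\langle\mu_M,\phi(r)\rangle. \tag{8}$$
The linear term averages, over references $(x',r')$, the derivative of
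$$K_M(x,x')\langle\mu_M(x)-\phi(r),\phi(r')-\mu_M(x)\rangle.$$
This function is centered in the reference. After averaging over queries, we may replace it by its expectation over the query. The difference is a degenerate two-sample average of $L^2$ norm $O(1/n)$. That expectation is the derivative of
$$\mathcal T_M\big[\langle\mu_M-\nu,\phi(r')-\mu_M\rangle\big](x'). \tag{9}$$

On Hermite coefficient tensors of order $j$, $\mathcal T_M$ acts as $M^{\otimes j}$. Hence
$$\dot{\mathcal T}=\tfrac12(\partial_{e'}^*\mathcal T\partial_e+\partial_e^*\mathcal T\partial_{e'}).$$
The derivatives of (8) and (9) are thus the symmetrizations of $\psi_1$ and $\psi_2$. The second has mean zero. Hermite orthogonality gives $\mathbb E\psi_1=\mathbb E\langle\mathcal D\nu,\mu-\nu\rangle=-e^\top Be'$. ∎

**Proposition 8 (One round).** *Suppose there are scales $s_a\le1$, each a fixed power of $p$, such that:*

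- *(A1) For each fixed $\alpha$ with $\alpha_a\ge1$, $\rho^{|\alpha|-1}\|\langle\nu_\alpha,\phi(R)\rangle\|_{L^8}=\widetilde O(s_a)$.*
- *(A2) For each scale $s\ge b$, the principal block of $B$ on $\{u_a:s_a=s\}$ has smallest eigenvalue at least a positive constant times $s$.*

*For large $C$, the output projector $P$ of one round satisfies $|(I-P)u_a|\to0$ in probability if $s_a\ge b$. With probability tending to one, it satisfies $|Pu_a|=\widetilde O(\rho)$ if $s_a\le\rho b$.*

*Proof.* **Step 1: first-order fluctuations.** We show that, for $e=u_a$ and unit $e'$,
$$\|\psi_1\|_{L^4}+\|\psi_2\|_{L^4}=\widetilde O(s_a). \tag{10}$$
Let $t_\alpha=\|\langle\nu_\alpha,\phi(R)\rangle\|_{L^8}$. These numbers are uniformly bounded. By Jensen and Cauchy–Schwarz, $t_\alpha$ also bounds $|\langle\nu_\alpha,\nu_\theta\rangle|$ and the $L^8$ norms of $\langle\nu_\alpha,\nu(X)\rangle$ and $\langle\nu_\alpha,\mu(X)\rangle$. Now
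$$\mathcal D\nu=\sum_{\alpha_a\ge1}\rho^{|\alpha|-1}\nu_\alpha\,\partial_{e'}^*\partial_ah_\alpha,$$
and $\mathcal D\mu$ has an extra factor $\rho^{|\alpha|}$. Hölder's inequality and (A1) handle every term of (10) except $\mathcal Df$, where $f=\langle\mu-\nu,\mu\rangle$.

For this term we need $\rho^{|\beta|-1}\mathbb E[h_\beta f]=\widetilde O(s_a)$ whenever $\beta_a\ge1$. Expand $\mu=\sum\rho^{|\alpha|}\nu_\alpha h_\alpha$, truncate, and expand $h_\alpha h_\beta$ in Hermite products $h_\theta$. We obtain a bounded combination of terms
$$\rho^{|\alpha|+|\beta|-1}\langle\nu_\alpha,\nu_\theta\rangle,\qquad|\theta|\le|\alpha|+|\beta|.$$
If $\alpha_a\ge1$, apply (A1) to $\alpha$. Otherwise $\theta_a=\beta_a\ge1$, and we apply it to $\theta$. This proves (10).

**Step 2: the spectrum.** By (6) and (A1), $B_{aa'}=\widetilde O(\min(s_a,s_{a'}))$. Call $a$ *strong* if $s_a\ge b$. Let $B_+$ be the strong principal block, and let $\Sigma$ be the diagonal matrix of strong scales.

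The blocks of $\Sigma^{-1/2}B_+\Sigma^{-1/2}$ between different scales tend to zero. By (A2), all eigenvalues of $B_+$ are $\gtrsim b$.

Next, $B_+\Sigma^{-1}$ is block triangular up to a polynomially small error. Its entries are $\widetilde O(1)$, and its diagonal blocks have bounded inverses. Hence $\|\Sigma B_+^{-1}\|=\widetilde O(1)$. All remaining entries of $B$ are polynomially smaller than $b$. It follows that
$$\sum_as_a|\langle u_a,e\rangle|=\widetilde O(|Be|+b|e|).$$
Together with (10), this gives
$$\|e^\top\Psi e'\|_{L^4}=\widetilde O(n^{-1/2})\,(|Be|+b|e|)\,|e'|. \tag{11}$$

By Weyl's inequality, $B/b=E\Lambda E^\top+B_0$, where $E$ consists of one eigenvector for each strong index, $\Lambda\succeq\lambda I$ for a constant $\lambda>0$, $B_0E=0$, and $\|B_0\|\le\zeta^2$. For a weak index,
$$|E^\top u_a|+|B_0u_a|\lesssim|Bu_a|/b=\widetilde O(s_a/b). \tag{12}$$
In particular, the span of $E$ approaches the span of the strong directions.

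**Step 3: completing the square.** Put $\xi=-\frac12\Psi^\top E(b\Lambda)^{-1}$. By (11), $|\xi^\top e'|$ is $\widetilde O(n^{-1/2})$ in $L^4$ for unit $e'$. Lemma 7 now gives
$$-\nabla L/b=(E+\xi)\Lambda(E+\xi)^\top+B_0+N.$$
Here $N$ collects $N'/b$, $-\xi\Lambda\xi^\top$, and the symmetrization of $-(I-EE^\top)\Psi/b$. Using $\|\Lambda\|=O(1/b)$ and (11),
$$\|e^\top Ne'\|_{L^2}=\widetilde O\big((nb)^{-1}+n^{-1/2}\big)=\widetilde O(\rho\log^{-C/2}p).$$
Update (4) multiplies the column space by $I-2\eta\nabla L$, which is proportional to $\zeta I-\nabla L/b$. For large $C$, Lemma 6 and (12) give both conclusions. ∎

### A.3 Proof of Theorem 2

Let $J=2\gamma$, so $b=\rho^{J-1}$. For a subspace $S$, let $S^j$ be the span of $v(\chi)$ over polynomials of degree less than $j$ in $z_{S^\perp}$. Put $S_0=\{0\}$ and $S_{t+1}=S_t^J$.

The map $S\mapsto S^J$ is monotone, so this sequence increases. If $S$ is proper, $c(S,\mathbb R^{d'})\le\gamma$ implies $S^J\not\subseteq S$. Hence $S_d=\mathbb R^d$.

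We prove by induction that, with probability tending to one, $S=S_t$ and $A=U^\top F_t$ satisfy
$$\|A\|\le\tfrac34,\qquad|A^\top c|\ge\tfrac12|c|\ \ (c\in S),\qquad|A^\top c|=\widetilde O(\rho)|c|\ \ (c\perp S). \tag{13}$$
This is trivial for $t=0$. Condition on a frame $F=F_t$ satisfying (13), and write $\widetilde R=(R,F^\top X)$.

**Step 1: scales.** The augmented residual depends on $X$ through $\mathcal E_1=\operatorname{span}(U,F)$, whose dimension is at most the next width. Define
$$u(c)=(I-FF^\top)U(I-AA^\top)^{-1}c.$$
This parametrizes $\mathcal E_1\cap F^\perp$, with $U^\top u(c)=c$ and $|u(c)|\asymp|c|$.

For $2\le j\le J+1$, set $\mathcal E_j=\{u(c):c\perp S^{j-1}\}$. Choose an orthonormal basis adapted to this decreasing sequence. Give scale $\rho^{j-1}$ to $\mathcal E_j\ominus\mathcal E_{j+1}$ for $j\le J$, and scale $\rho^J=\rho b$ to $\mathcal E_{J+1}$.

Let $g$ be Lipschitz or polynomial, and let $h$ be polynomial. Since $u(c)\perp F$, we have $g\,\partial^*_{u(c)}h=\partial^*_{u(c)}(gh)$ with $R$ held fixed. Integration by parts in $X_\perp$ gives
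$$\mathbb E[g(\widetilde R)\,\partial^*_{u(c)}h(X)]=\langle c,v(\chi)\rangle,\qquad\chi(z,y)=\mathbb E\big[g(y,A^\top z+F^\top X_\perp)\,h(Uz+X_\perp)\big]. \tag{14}$$

**Step 2: verification of (A1).** Take a unit vector $u(c)\in\mathcal E_j$, a Hermite product $h$ of degree $i-1$ with $i<j$, and a 1-Lipschitz $g$ with $g(0)=0$. We claim that (14) is $\widetilde O(\rho^{j-i})$, uniformly in $g$.

Write $\chi=\sum_{|\beta|\le i-1}z^\beta G_\beta(y,A^\top z)$. The covariance of $F^\top X_\perp$ is $I-A^\top A\succeq\frac7{16}I$. Each derivative of $G_\beta$ of positive order in its second argument is therefore uniformly bounded: put one derivative on $g$ and integrate the others by parts.

Taylor-expand $G_\beta$ around $A^\top z_S$ through order $j-i-1$. The resulting part $\chi_0$ of $\chi$ has degree at most $j-2$ in $z_{S^\perp}$. Its coefficients are functions of $(z_S,y)$.

If these coefficients were polynomials, $c\perp S^{j-1}$ would give $\langle c,v(\chi_0)\rangle=0$. By sub-Gaussianity, this identity passes through power series to trigonometric coefficients. Fourier inversion extends it to smooth compactly supported coefficients. Cutoff and mollification then extend it to ours, which are continuous, have continuous $z$-gradients, and grow at most polynomially together with those gradients.

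By (13), the Taylor remainder and its $z$-gradient are bounded by $\widetilde O(\rho^{j-i})$ times a fixed polynomial in $|z|$. This proves the claim.

For the energy kernel, $\langle\nu_\alpha,\phi(r)\rangle$ is the expectation of $h_\alpha(X)$ times a 2-Lipschitz function of $\widetilde R$. Suppose $u_a$ has scale $\rho^{j-1}$, $\alpha_a\ge1$, and $|\alpha|=i$. The claim bounds this expectation by $\widetilde O(\rho^{j-i})$ when $i<j$. It is $O(1)$ when $i\ge j$. Multiplying by $\rho^{i-1}$ gives (A1).

**Step 3: verification of (A2).** Suppose that along a subsequence, unit vectors $u\in\mathcal E_j\ominus\mathcal E_{j+1}$ satisfy $u^\top Bu=o(\rho^{j-1})$ for some $j\le J$. By (6) and Step 2, the signed measures
$$\mathbb E[\partial_u^*h_\beta(X)\,\delta_{\widetilde R}],\qquad|\beta|\le j-1,$$
tend to zero in energy norm.

The squared energy norm integrates the squared modulus of the Fourier transform against a positive weight (Székely & Rizzo, 2013). Our measures have uniformly sub-Gaussian tails, so their transforms are entire and locally uniformly bounded. Every limit point therefore vanishes, and all moments tend to zero. Thus
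$$\mathbb E[g(\widetilde R)\,\partial_u^*h(X)]\to0 \tag{15}$$
for polynomials $g$ and $h$ of bounded degree and coefficients, with $h$ defined on $\mathcal E_1$ and $\deg h\le j-1$.

Write $u=Ff+u(c)$. Taking $g=\langle f,F^\top X\rangle$ and $h=1$ shows that $f\to0$.

Next let $\chi=\chi_1(z_S,y)z_{S^\perp}^\beta$ be a polynomial with $|\beta|\le j-1$. By (13), $A^\top$ restricted to $S$ has a bounded left inverse $H$. Gaussian convolution is invertible on polynomials of bounded degree. So there is a polynomial $g$ with bounded coefficients such that
$$\mathbb E[g(\widetilde R)\mid Z=z,Y=y]=\chi_1(HA^\top z,y).$$
By (13), $HA^\top$ converges to the projection on $S$. Taking $h=Z_{S^\perp}^\beta$ in (14) and (15) gives $\langle c,v(\chi)\rangle\to0$.

Hence the projection of $c$ on $S^j$ vanishes in the limit, and $u$ approaches $\mathcal E_{j+1}$. This contradicts $|u|=1$ and $u\perp\mathcal E_{j+1}$.

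**Step 4: induction.** Apply Proposition 8, and let $P$ project on the span of $W_{t+1}$.

If $c\in S^J$, then $Uc\in\mathcal E_1$ is orthogonal to $\mathcal E_{J+1}$. Thus $|(I-P)Uc|\to0$.

If $c\perp S^J$ is a unit vector, then $c\perp S$, and (13) gives $|u(c)-Uc|=\widetilde O(\rho)$. Since $u(c)\in\mathcal E_{J+1}$, we get $|PUc|=\widetilde O(\rho)$.

The independent frame has overlaps $\widetilde O(\rho)$ with $U$ and $W_{t+1}$. Up to a rotation of columns, therefore,
$$U^\top F_{t+1}=U^\top W_{t+1}/\sqrt2+\widetilde O(\rho).$$
This proves (13) for $S_{t+1}$. There are finitely many rounds, and their logarithmic exponents do not depend on $C$, so one $C_0$ serves for all. Since $S_d=\mathbb R^d$, the last round recovers $U$. ∎

### A.4 Proof of Theorem 3

**(a)** The kernel (5) is positive semidefinite. Its moments are bounded, by (7) on the Gaussian coordinates and by sub-Gaussianity on the others.

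Choose an orthonormal basis of $\mathbb R^d$ adapted to the increasing spaces $S[\cdot]$. Let $\gamma_a$ be the level at which coordinate $a$ enters, and set $s_a=p^{1/2-\gamma_a}\ge b$.

If $\alpha_a\ge1$ and $\mathbb E[h_\alpha(Z)h_\theta(Y)]\ne0$, then $v(h_{\alpha-1_a}h_\theta)$ has a nonzero coordinate $a$. So $|\alpha|+\kappa|\theta|\ge2\gamma_a$, which gives $\rho^{|\alpha|-1}\sigma^{|\theta|}\le s_a$. Now (A1) follows from
$$\langle\nu_\alpha,\delta_r\rangle=\sum_\theta\sigma^{|\theta|}\,\mathbb E[h_\alpha(Z)h_\theta(Y)]\,h_\theta(V^\top r).$$
Moreover,
$$(Uc)^\top B(Uc)=\sum_{\beta,\theta}\rho^{|\beta|}(1-\rho^{|\beta|+1})\sigma^{|\theta|}\langle c,v(h_\beta h_\theta)\rangle^2.$$
The terms with $|\beta|+1+\kappa|\theta|=2\gamma_a$ give (A2). Proposition 8 proves recovery.

If $d=1$ and $Y$ is standard Gaussian, every nonconstant Hermite product with nonzero mean involves $Z$. Hence $\gamma_0=1\vee c(\{0\},\{0\})\le\gamma^\star$, so the two exponents agree.

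**(b)** For a polynomial $g(x,r)$, define
$$v_X(g)=\mathbb E[Xg-\nabla_xg],\qquad v_R(g)=\mathbb E[Rg-\nabla_rg].$$
Gaussian integration by parts places these vectors in the spans of $U$ and $V$.

Let $\|g\|$ be the $L^2$ norm under the standard Gaussian law. Expand $g$ in Hermite products of $(Z,Y)$, with coefficients depending on the independent Gaussian coordinates. For bounded degree there are boundedly many products, so
$$\mathbb Eg(X,R)^2\lesssim\|g\|^2\quad\text{uniformly in }p,q. \tag{16}$$

*A chain of directions.* Start from $S=T=\{0\}$. While $S\ne\mathbb R^d$, choose a nonzero Hermite moment of outer cost at most $\gamma^\star$. Lower one of its outer indices by one to get a polynomial $g$. The Stein vector of $g$ on that side has a component outside the current subspace, and we add it. This stops after at most $d+d'$ steps. Let $D$ bound the degrees used.

*The algorithm.* Maintain subspaces $\widehat S\subset\mathbb R^p$ and $\widehat T\subset\mathbb R^q$, initially zero. In bases adapted to them, let $\mathcal A_X$ contain the Hermite products of degree at most $D$ whose outer bidegree satisfies $j+\kappa j'\le2\gamma^\star-1$. Define $\mathcal A_R$ with the bound $2\gamma^\star-\kappa$. Then
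$$|\mathcal A_X|\lesssim p^{2\gamma^\star}/p,\qquad|\mathcal A_R|\lesssim p^{2\gamma^\star}/q.$$
Run the iteration of Lemma 6 with width $d$ and matrices
$$\zeta I+\sum_{h\in\mathcal A_X}\widehat v_X(h)\,\widehat v_X'(h)^\top.$$
The two empirical means use independent fresh batches of size $n=\lceil(p^{\gamma^\star}+q)\log^8p\rceil$. Do the same in $\mathbb R^q$ with width $d'$, and add the outputs to $\widehat S,\widehat T$. After $d+d'+1$ rounds, return the last query output.

*One round.* Let $B=\sum_{\mathcal A_X}v_X(h)v_X(h)^\top$. It has rank at most $d$. By (16), it has bounded norm, and the vector $(\partial_e^*h)_{h\in\mathcal A_X}$ has a second-moment matrix of bounded norm for each unit $e$.

Independence of the two batches then gives entrywise $L^2$ error
$$O(n^{-1/2}+|\mathcal A_X|^{1/2}/n)=o(\zeta^3\rho).$$
Fix $\varepsilon>0$. For some $\lambda\in\{\varepsilon16^{-i}:0\le i\le d\}$, $B$ has no eigenvalue in $(\lambda/16,\lambda]$. Lemma 6(i), with $\xi=0$, gives $\|(I-P)B\|\le\varepsilon+o_P(1)$.

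Since $\varepsilon$ is arbitrary, $|(I-P)v_X(g)|\to0$ uniformly over $g\in\operatorname{span}\mathcal A_X$ of bounded norm. The residual side is identical.

*Induction.* Suppose $\widehat S,\widehat T$ asymptotically contain the first $t$ vectors of the chain. In the next polynomial $g$, replace the linear forms belonging to those vectors by their projections on $\widehat S,\widehat T$. The new polynomial $\widehat g$ lies in the span of the appropriate $\mathcal A$, and $\|\widehat g-g\|\to0$. By (16), its Stein vector converges to that of $g$, so this round captures the next vector.

In the last round, the same argument applies to every polynomial of the chain. Their query Stein vectors span the column space of $U$. ∎

### A.5 Proof of Theorem 4

**(a)** Let $t_{jj'}$ be the tensor of conditional Hermite moments of $(Z_{S^\perp},Y_{T^\perp})$ of bidegree $(j,j')$, given $(Z_S,Y_T)$. By density of polynomials, it vanishes when $(j,j')\ne(0,0)$ and $j+\kappa j'<2c(S,T)$. Its $L^2$ norm grows at most exponentially in $j+j'$.

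Expand $f$ in Hermite products of the unrevealed coordinates. By Cauchy–Schwarz, $(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2/\operatorname{Var}_{\mathbb Q}f$ is at most
$$\mathbb E\sum_{1\le\sum_i(j_i+j'_i)\le D}\ \prod_{i=1}^N\big\langle t_{j_ij'_i},(O_U^{\otimes j_i}\otimes O_V^{\otimes j'_i})\,t_{j_ij'_i}\big\rangle_{L^2}.$$
Here $O_U,O_V$ are the overlap matrices between two independent draws of the unrevealed columns. They are independent of each other.

For a constant $C_1$ and $j\le D$, spherical moment bounds give $\mathbb E\|O_U\|^j\le(C_1D/p)^{j/2}$, and likewise for $O_V$ with $q$. The display is therefore at most
$$\Big[1+\sum_{j+\kappa j'\ge2c(S,T)}(C_2D/p)^{j/2}(C_2D/q)^{j'/2}\Big]^N-1$$
for a constant $C_2$, with only $j'=0$ present when $\kappa=0$. The inner sum is at most $p^{-c(S,T)+o(1)}$, so the bound tends to zero.

**(b)** Let $\Pi$ project on the unrevealed query coordinates. On each half of the sample, rotate these coordinates by an independent Haar rotation, run the procedure, and rotate its output back. Call the resulting projectors $P_1,P_2$.

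Under $\mathbb P$, both asymptotically contain an unrevealed column of $U$, so $\|P_1\Pi P_2\|\to1$. Under $\mathbb Q$, the rotated data are independent of the rotations, so $\mathbb E\|P_1\Pi P_2\|_F^2=O(1/p)$. Threshold the norm at $1/2$.

**(c)** Draw $U$ uniformly and condition on the queries, which are independent of $U$. The residuals depend on $U$ only through its projection on their span. This projection has expected squared Frobenius norm $dN/p=o(1)$.

Given all the data, the rest of $U$ is rotation-invariant in a space of dimension $p-N$. It is therefore asymptotically orthogonal to any output of bounded dimension. ∎

### A.6 Proof of Corollary 5

Let $\widetilde U$ be the polar factor of $PU$, so $\|\widetilde U-U\|\to0$ in probability. Given the training data, $\widetilde Z=\widetilde U^\top X$ is standard Gaussian and is a function of $\widehat Z$.

Let $f(z,y)$ be the density of $\pi$ with respect to the product of its marginals, and let $P_z$ be the law of $R$ given $Z=z$. Then
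$$\mathbb E\,\mathrm{TV}(P_Z,P_{\widetilde Z})=\tfrac12\,\mathbb E\int|f(Z,y)-f(\widetilde Z,y)|\,dP_Y(y)\to0.$$
The limit is immediate for bounded Lipschitz $f$. It follows in general by $L^1$ approximation, because $Z$ and $\widetilde Z$ have the same law.

The law of $R$ given $\widehat Z$ is $\mathbb E[P_Z\mid\widehat Z]$. By convexity, its expected distance from $P_{\widetilde Z}$ is at most the same quantity. The triangle inequality completes the proof. ∎
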